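\documentclass{article}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\ide}{I}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{statement}[theorem]{Statement}

\title{A Short Proof of Local Optimality of FSQ Tokens\\ for Continuous Diffusion for Categorical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous diffusion for categorical data generates tokens by denoising their embeddings, so it matters how these embeddings are placed. Popov et al.\ proved that the base$2$ and base$3$ codebooks of Finite Scalar Quantization (FSQ) are locally optimal in terms of average nearest neighbour distance, by a case analysis of how a single embedding can move. In this paper we replace the case analysis with one telescoping sum along the rows of the codebook. The proof is shorter and gives more: it covers every base and dimension at once, and all embeddings may move simultaneously. The formula that links this distance to Kullback-Leibler divergence between diffusion path measures also receives a short proof, which needs neither Doob's transform nor the theorems of Anderson and Girsanov.
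\end{abstract}

\section{Introduction}
\label{sec:intro}

Diffusion models \citep{ddpm,song} learn to undo the gradual corruption of data by Gaussian noise. Continuous Diffusion for Categorical Data (CDCD) carries this idea over to discrete tokens by running the diffusion on their embeddings \citep{cdcd}. The embeddings may be learned or fixed in advance. One fixed choice is the regular grid used in Finite Scalar Quantization \citep{fsq}, or FSQ.

\citet{popov} gave a theoretical reason to prefer this grid. They showed that Kullback-Leibler (KL) divergence between reverse diffusion paths leading to two tokens is proportional to the squared distance between their embeddings. This suggests scoring a codebook by the mean squared distance $D$ from an embedding to its nearest neighbour. Their main theorem (Theorem 4.3 there) says that base$2$ and base$3$ FSQ codebooks are locally optimal for $D$ in the cube $[-1,1]^n$: a small perturbation of an embedding decreases $D$.

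Their proof controls every term of $D$ separately. We add up the terms along a row of the grid instead. If each point of the row is compared with its neighbour in the direction of the shortest gap, then every gap is counted once and the shortest one twice. A row runs from one face of the cube to the opposite face, so its total length cannot grow, and any shift along it makes its shortest gap shorter. Motion across the row matters only to second order.

The paper makes three contributions: (i) a short proof of the local optimality theorem, valid for all bases and for simultaneous perturbations; (ii) a short proof of the KL formula motivating that theorem; (iii) remarks showing how far local optimality extends. The first is the main result and does not depend on the other two.

Earlier work is discussed in Section~\ref{sec:related}, and notation is fixed in Section~\ref{sec:background}. Section~\ref{sec:theory} states the results, Section~\ref{sec:limits} examines their limits, and Section~\ref{sec:outro} concludes. The two proofs are given in full in Appendices~\ref{app:kl} and~\ref{app:locally}.

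\section{Related Work}
\label{sec:related}

The theorem comes from generative modeling, but its content is discrete geometry. We mention the closest work in both areas.

\subsection{Diffusion Models and FSQ}

The only earlier proof of the theorem that we know of is in Appendix C of \citet{popov}. From it we keep the idea of looking at the coordinate that changes most and expanding a squared distance to first order. The same authors derive the KL formula by stochastic calculus. Our derivation combines two known facts instead. A sufficient statistic preserves KL divergence \citep{kl}, and the divergence for one Gaussian denoising step is given by a difference of signal-to-noise ratios \citep{vdpm}. We rederive what we need of both.

\subsection{Nearest Neighbour Distances and Packings}

Sums of squared nearest neighbour distances have been bounded for points in a disk \citep{xia} and in a rectangle \citep{pinelis}. The latter bound is sharp and shows that the base$2$ codebook is globally optimal in dimension $2$. Like Pinelis, we bound each minimum by the distance to a conveniently chosen point. The fact that a straight chain of touching balls between two walls cannot expand is familiar from the theory of jammed packings; see \citet{connelly} for an introduction to that theory. It concerns the \emph{smallest} distance in a configuration. For the \emph{average} $D$ one must also show that the gaps that grow do not make up for those that shrink.

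\section{Background}
\label{sec:background}

\subsection{Continuous Diffusion for Categorical Data}

A codebook is a list $E=\{e_k\}_{k=1}^{V}$ of token embeddings in $\mathbb{R}^n$. In CDCD an embedding $X_0$ is corrupted by the forward diffusion
\begin{equation}
\label{eq:fwd}
dX_t=f(t)X_t\,dt+g(t)\,dW_t,\qquad t\in[0,T],
\end{equation}
where $W_t$ is a Wiener process and $f$ and $g^2$ are integrable. Put
\begin{equation}
\label{eq:coeffs}
\alpha_t=\exp\int_0^t f(s)\,ds,\qquad
v_t=\int_0^t\frac{g^2(s)}{\alpha_s^2}\,ds,\qquad
\sigma_t^2=\alpha_t^2v_t .
\end{equation}
The process $Y_t=X_t/\alpha_t=X_0+\int_0^t (g(s)/\alpha_s)\,dW_s$ has the law of a Brownian motion started at $X_0$ and read at times $v_t$. In particular, $\Law(X_t|X_0)=\mathcal{N}(\alpha_tX_0,\sigma_t^2\ide)$. As in \citet{popov}, $\sigma_t$ is assumed positive for $t>0$.

\subsection{Finite Scalar Quantization}
\label{subsec:fsq}

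For an integer $L\geq1$, the FSQ codebook of base $L+1$ is the grid
\[
E_{FSQ}=\{-1+2i/L:\ i=0,\dots,L\}^n
\]
with $V=(L+1)^n$ entries. Thus base$2$ gives $\{-1,1\}^n$ and base$3$ gives $\{-1,0,1\}^n$. The map $z\mapsto L(z+1)/2$, applied to each coordinate, takes $[-1,1]^n$ to $[0,L]^n$ and $E_{FSQ}$ to $\{0,\dots,L\}^n$. It multiplies all distances by the same factor. We call the resulting coordinates \textit{grid units}.

\section{Optimality of FSQ Codebooks}
\label{sec:theory}

\subsection{Diffusion Path Measures}

We first recall why squared distances are the relevant quantity. Conditioning~(\ref{eq:fwd}) on $X_0=a$ and $X_T=b$ gives a diffusion bridge. Its reverse-time model describes generation of $a$ from the noise sample $b$, and by definition has the same law on trajectories. The following is Statement 4.2 of \citet{popov}.

\begin{statement}
\label{st:kl}
Let $\tau\in(0,T)$ and $a_1,a_2,b\in\mathbb{R}^n$. Let $\mu_i$ be the law on $[\tau,T]$ of the bridge with $X_0=a_i$ and $X_T=b$. Then
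\begin{equation}
\label{eq:kl}
KL(\mu_1\Vert\mu_2)=\frac{\Vert a_1-a_2\Vert_2^2}{2}\int_\tau^T\frac{\alpha_t^2}{\sigma_t^4}\,g^2(t)\,dt .
\end{equation}
\end{statement}

The proof is in Appendix~\ref{app:kl}. A trajectory on $[\tau,T]$ depends on $a_i$ only through its value at time $\tau$, so it is enough to compare two Gaussian vectors.

\subsection{Average Nearest Neighbour Distance}

By~(\ref{eq:kl}), the mean divergence between a token and the token hardest to tell from it is proportional to the \textit{average nearest neighbour distance}
\begin{equation}
\label{eq:D}
D(E)=\frac1V\sum_{k=1}^{V}\min_{i\neq k}\Vert e_i-e_k\Vert_2^2 .
\end{equation}

\begin{theorem}
\label{thm:locally}
Let $E_{FSQ}=\{e_k\}_{k=1}^V$ be the FSQ codebook of any base in any dimension $n\geq1$. There is $\varepsilon>0$ such that
\[
D(E')<D(E_{FSQ})
\]
for every codebook $E'=\{e'_k\}_{k=1}^V$ with $\Vert e'_k\Vert_\infty\leq1$ for all $k$ and $0<\max_k\Vert e'_k-e_k\Vert_\infty<\varepsilon$.
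\end{theorem}

Appendix~\ref{app:locally} contains the proof. Theorem 4.3 of \citet{popov} concerns bases $2$ and $3$, and defines local optimality by perturbing one vector. Theorem~\ref{thm:locally} contains this statement and also gives local optimality in the usual sense, where the whole codebook is perturbed.

For one vector and base $2$ or $3$, the whole argument reduces to the following count. Work in grid units, where every term of the sum~(\ref{eq:D}) starts at $1$. Let $\gamma$ be the largest absolute change of a coordinate, and cut the grid into rows along that axis. The moved point stays in the cube, so it moves towards a neighbour in its row. The terms of these two points are now at most $1-2\gamma+n\gamma^2$. The term of the third point of the row, if there is one, is at most $1+2\gamma+n\gamma^2$. All other rows are intact, so their terms are at most $1$. Two terms lose and at most one gains:
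\[
V\,(D(E')-1)\leq-2\gamma+3n\gamma^2<0\qquad\text{for }0<\gamma<\frac{2}{3n}.
\]

The original proof is also elementary, but it goes through five cases according to the base and the value of the perturbed coordinate. It needs a further argument that no other term of $D$ increases, and it sets $n=1$ aside. Individual terms can indeed increase when $n=1$ or when several vectors move. Summing over a row absorbs such increases, and none of these distinctions is needed.

\section{Limits of Local Optimality}
\label{sec:limits}

The remarks in this section are not used in the proofs.

\subsection{Size of the Neighbourhood}

Appendix~\ref{app:locally} uses the crudest bounds that suffice. In its notation, a better radius is obtained as follows. Put $u_k=e'_k-e_k$, and cut the grid along the axis $j$ that maximizes $S=\sum_k|u_{k,j}|$. The last step of the proof gives, in every row,
\[
d_m\leq-\frac{\max_i|s_i|}{L}\leq-\frac{\sum_i|s_i|}{L(L+1)} .
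\]
For points $k$ and $l$, the exact quadratic term in~(\ref{eq:gap}) is $\Vert u_k-u_l\Vert_2^2\leq2\Vert u_k\Vert_2^2+2\Vert u_l\Vert_2^2$. Each point takes part in at most three comparisons, so these terms total at most $6\sum_k\Vert u_k\Vert_2^2\leq6n\gamma S$. Hence
\[
V\,(D(E')-1)\leq S\left(6n\gamma-\frac{2}{L(L+1)}\right),
\]
and the radius $1/(3nL(L+1))$ works in grid units.

For a fixed base the order $1/n$ cannot be improved. Let $n\geq4$ and move the origin to $(2/n,\dots,2/n)$. Its squared distance to a grid point with coordinate sum $r\geq1$ is at least $r-4(r-1)/n\geq1$, and it equals $1$ when $r=1$. Every other point keeps a neighbour at distance $1$, so $D$ is unchanged.

\subsection{Global Optimality}

On the basis of random search, \citet{popov} conjecture that both codebooks maximize $D$ globally. This fails in general. In the cube $[-1,1]^n$ the values to beat are $1$ for base$3$ and $4$ for base$2$.

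For base$3$ and $n\leq3$, place one entry at each of $2^n-1$ corners and all remaining entries at the last corner. Then $D=4(2^n-1)/3^n>1$. By continuity the entries can also be taken distinct.

For base$2$ and $n=40$, follow \citet{gilbert} and greedily choose points of $\{-1,0,1\}^{40}$ that pairwise differ in at least $5$ coordinates. Each choice rules out at most $\sum_{i=0}^{4}\binom{40}{i}2^i=1544481<(3/2)^{40}$ points. So $2^{40}$ points can be chosen, and they have $D\geq5$.

\section{Conclusion}
\label{sec:outro}

Local optimality of FSQ codebooks comes down to a fact about points on a segment: their nearest neighbour distances add up to at most the length of the segment plus the shortest gap. Applying this count to each row proves the theorem for all bases and all small perturbations. Its interpretation through diffusion path measures needs only the Markov property and the divergence between two Gaussians. We have not considered the separate Best Accuracy Hypothesis of \citet{popov}, nor their text-to-speech experiments.

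\appendix

\section{Proof of Statement \ref{st:kl}}
\label{app:kl}

\begin{proof}
Dividing a trajectory by $\alpha_t$ is invertible and so preserves KL divergence. We may therefore work with $Y_t=X_t/\alpha_t$. After conditioning, this is a Brownian bridge from $a_i$ to $b/\alpha_T$ on $[0,v_T]$, read at times $v_t$. Put $\lambda=v_\tau/v_T$. If $\lambda=1$, both sides of~(\ref{eq:kl}) vanish, so let $\lambda<1$. Under $\mu_i$,
\[
Y_\tau\sim\mathcal{N}\big((1-\lambda)a_i+\lambda b/\alpha_T,\ (1-\lambda)v_\tau\ide\big).
\]
Given $Y_\tau=y$, the rest of the trajectory is a Brownian bridge from $y$ to $b/\alpha_T$, whose law does not involve $a_i$. Hence $d\mu_1/d\mu_2$ is the ratio of these two Gaussian densities at $Y_\tau$, and
\[
KL(\mu_1\Vert\mu_2)=\frac{(1-\lambda)^2\Vert a_1-a_2\Vert_2^2}{2(1-\lambda)v_\tau}
=\frac{\Vert a_1-a_2\Vert_2^2}{2}\left(\frac1{v_\tau}-\frac1{v_T}\right).
\]
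This is~(\ref{eq:kl}), because~(\ref{eq:coeffs}) gives $-\frac{d}{dt}\,v_t^{-1}=\alpha_t^2g^2(t)/\sigma_t^4$.
\end{proof}

\section{Proof of Theorem \ref{thm:locally}}
\label{app:locally}

\begin{proof}
Use grid units, so that $E_{FSQ}=\{0,\dots,L\}^n$, $D(E_{FSQ})=1$ and $E'$ lies in $[0,L]^n$. Let $\gamma>0$ be the largest absolute change of any coordinate of any entry. Cut the grid into rows parallel to the axis of that coordinate.

Fix a row and number its points $0,\dots,L$ in order. Let $s_i$ be the shift of point $i$ along the axis. Let $d_i=s_i-s_{i-1}$ be the change of gap $i$, for $i=1,\dots,L$, and let $d_m$ be the least of these numbers. The end points stay in the cube, so $s_0\geq0\geq s_L$. Thus $d_1+\dots+d_L\leq0$, and in particular $d_m\leq0$. After the perturbation, the squared distance between points $i-1$ and $i$ is at most
\begin{equation}
\label{eq:gap}
(1+d_i)^2+(n-1)(2\gamma)^2\leq1+4n\gamma^2+2d_i .
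\end{equation}
Bound the nearest neighbour distance of point $i$ by its distance to point $i+1$ if $i<m$, and to point $i-1$ if $i\geq m$. This uses gap $m$ twice and every other gap once. So the row contributes to $V\cdot D(E')$ at most
\[
(L+1)(1+4n\gamma^2)+2(d_1+\dots+d_L)+2d_m\ \leq\ (L+1)(1+4n\gamma^2)+2d_m .
\]

Some row has a point with $|s_i|=\gamma$. Since $s_0\geq0\geq s_L$, one of $s_i-s_0$ and $s_L-s_i$ is at most $-\gamma$. It is a sum of at most $L$ gap changes, so $d_m\leq-\gamma/L$ in that row. Summing over all rows gives
\[
D(E')\leq1+4n\gamma^2-\frac{2\gamma}{LV}<1\qquad\text{whenever }\gamma<\frac{1}{2nLV}. \qedhere
\]
\end{proof}

\end{document}
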